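\documentclass[a4paper]{article}

\title{A Short Proof of Correctness and Finiteness for the
L\"ohne--Schrage Algorithm in Polyhedral Convex Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SetOpt}{\textnormal{\textsc{SetOpt}}}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \SetOpt{} of L\"ohne and Schrage solves bounded set
optimization problems whose objective map has a polyhedral convex graph.
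A short proof of its correctness and finiteness is given, including the
original bound on the number of linear programs. Minimality of the output
is obtained from one chain of three inequalities, without value functions,
an optimality condition or a case distinction. In addition, the algorithm
is shown to be finite even if the inequality representations it computes
are redundant.
\\[.2cm]
{\bf Keywords and phrases.} set optimization, polyhedral convexity,
minimizer, finite termination
\\[.2cm]
{\bf Mathematics Subject Classification.} 65K05, 90C29, 90C99
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a set-valued map whose graph is a
convex polyhedron, and let $C\subseteq\R^q$ be a pointed polyhedral convex
cone with interior points. This note is about minimizing $F$ when values
are compared by
\[ F(x)\preceq F(u) \quad:\iff\quad F(x)+C\supseteq F(u). \]
Following Heyde and L\"ohne \cite{HL11}, one asks for a set of minimizers
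on which the infimum is attained. L\"ohne and Schrage \cite{LS} (see also
\cite{Note}) designed the algorithm \SetOpt{} for this task. Their main
theorem says that it is correct and bounds the number of linear programs it
solves. Their proof uses two scalar value functions and three lemmas, among
them an optimality condition and a lemma stating that equality of the two
functions persists under later improvements.

We prove the same theorem, for the same algorithm, without this apparatus.
The algorithm builds an increasing chain of sets. If a larger value crossed
an inequality of the last set, then the linear program belonging to the
normal of that inequality would have forced an update, and so the chain
itself would have crossed it. We also show that the irredundancy hypothesis
of \cite{LS} is not needed for termination.

The closest earlier work is L\"ohne's proof for a simplified variant of the
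algorithm \cite[Proposition~3.2]{L23}. The idea of returning to the linear
program of a violated inequality is taken from there. That proof shows, by
a case distinction, that the optimal point of any program solved lies in
the final value. We do without this step, which is false for \SetOpt{}
(Example~\ref{ex}). The count of linear programs by facet normals is the
one used in \cite{LS,L23}. The termination proof for redundant
representations counts faces; a related count of minimal faces, for another
method, occurs in \cite[Theorem~5.2]{L24}. A direct proof that solutions
exist, which does not involve \SetOpt{}, is given in \cite{L23ex}. For
unbounded problems see \cite{HeyL,L23ex,L23}.

\section{Preliminaries}

A {\em polyhedron} is the solution set of finitely many linear
inequalities. We use the following textbook facts
\cite[Chapters~7 and~8]{Sch}. Sums of polyhedra are polyhedra. A nonempty
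polyhedron is the sum of a polytope and its recession cone. A feasible and
bounded linear program has an optimal solution.

An {\em H-representation} of a polyhedron $S\subseteq\R^q$ is a system
$(w^j)^Ty\le\gamma_j$, $j=1,\dots,r$, with solution set $S$ and nonzero
{\em normals} $w^j$, which we always scale to length one. It is
{\em irredundant} if deleting any inequality changes the solution set. The
next fact is classical and is used without proof in \cite{LS,L23}. We
include the argument for completeness.

\begin{lemma}\label{lem}
If $S=\{y\in\R^q\mid Uy\le d\}$ has interior points, then every normal of
an irredundant H-representation of $S$ is a positive multiple of a row
of $U$.
\end{lemma}
\begin{proof}
Let $w^Ty\le\gamma$ belong to the irredundant representation. Some point
violates this inequality and no other. The segment from that point to an
interior point of $S$ meets the hyperplane $w^Ty=\gamma$ in a point $z$
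where the other inequalities are strict. Near $z$, the set $S$ therefore
coincides with the halfspace $w^Ty\le\gamma$. As $z$ is a boundary point,
some nonzero row $u^T$ of $U$ is active at $z$. Hence $w^Th\le0$ implies
$u^Th\le0$, so $w$ is a positive multiple of $u$.
\end{proof}

The cone and the objective map are given by
\[ C=\{y\mid Z^Ty\ge0\},\qquad
   \gr F:=\{(x,y)\mid y\in F(x)\}=\{(x,y)\mid Ax+By\ge b\}, \]
and we write $\dom F:=\{x\mid F(x)\neq\emptyset\}$. The problem is
\begin{equation}\tag{P}\label{p}
 \text{minimize } F(x) \text{ over } x\in\R^n
 \text{ with respect to } \preceq.
\end{equation}
The infimum of $F$ over $X\subseteq\R^n$ is
\[ \inf_{x\in X}F(x):=\cl\conv\bigcup_{x\in X}\bigl(F(x)+C\bigr), \]
and $Q$ denotes the infimum over $\R^n$. We call \eqref{p} {\em feasible}
if $\dom F\neq\emptyset$, and {\em bounded} if $Q\subseteq\{v\}+C$ for
some $v\in\R^q$.

\begin{definition}[\cite{LS}]
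A {\em minimizer} is a point $\bar x\in\dom F$ such that no set $F(x)+C$
strictly contains $F(\bar x)+C$. A {\em finite infimizer} is a finite set
$X\subseteq\dom F$ with $\inf_{x\in X}F(x)=Q$. A {\em solution} of
\eqref{p} is a finite infimizer all of whose elements are minimizers.
\end{definition}

\section{Vectorial relaxation and pre-solution}\label{sec_vr}

The {\em vectorial relaxation} of \eqref{p} is the linear vector
optimization problem
\begin{equation}\tag{VR}\label{vr}
 \text{minimize } \{y\} \text{ over } (x,y)\in\gr F
 \text{ with respect to } \preceq.
\end{equation}
Its feasible set is $\gr F$ and its infimum is again $Q$. Thus \eqref{vr}
is feasible, or bounded, exactly when \eqref{p} is. A solution of
\eqref{vr} is a finite subset of $\gr F$ which consists of minimizers of
\eqref{vr} and whose set $Y$ of $y$-components satisfies $\conv Y+C=Q$.

\begin{definition}[\cite{LS}]
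The $x$-components $x^1,\dots,x^k$ of a solution of \eqref{vr} form a
{\em pre-solution} of \eqref{p}.
\end{definition}

For a pre-solution and arbitrary $\hat x^1,\dots,\hat x^k\in\R^n$ we have
\begin{equation}\label{eq_inf}
 F(\hat x^i)\preceq F(x^i)\ \text{ for all } i
 \quad\Longrightarrow\quad
 \{\hat x^1,\dots,\hat x^k\}\text{ is a finite infimizer}.
\end{equation}
Indeed, the sets $F(\hat x^i)+C$ are nonempty and cover $Y+C$, so their
closed convex hull lies between $\conv Y+C=Q$ and $Q$.

Benson type algorithms find in finitely many steps that a linear vector
optimization problem is infeasible, or that it is unbounded, or else return
a solution \cite{L11,HLR}. As in \cite{LS}, such a solver is a given
subroutine of \SetOpt{}, and so are linear programming and vertex
enumeration.

\section{Algorithm}

Let \eqref{p} be bounded, let $\bar x\in\dom F$ and put $S:=F(\bar x)+C$.
Since $S+C=S\subseteq\{v\}+C\neq\R^q$, the polyhedron $S$ has recession
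cone $C$ and can be written as
\begin{equation}\label{eq_rep}
 S=\conv\{y^1,\dots,y^s\}+C
  =\{y\mid (w^j)^Ty\le\gamma_j,\ j=1,\dots,r\}
\end{equation}
with $r,s\ge1$. Each normal $w=w^j$ satisfies $w^Tc\le0$ for all $c\in C$.
The algorithm associates with it the problem
\begin{equation}\tag{P($w,S$)}\label{ps}
 \text{maximize } w^Ty \quad\text{subject to}\quad
 y\in F(x),\quad S\subseteq F(x)+C.
\end{equation}
Because $F(x)+C$ is convex and unchanged by adding $C$, it contains $S$ if
and only if it contains $y^1,\dots,y^s$. So \eqref{ps} is solved as the
linear program in $x,y,c^1,\dots,c^s$ with constraints
\[ Ax+By\ge b,\qquad Ax+B(y^\nu-c^\nu)\ge b,\qquad Z^Tc^\nu\ge0
   \qquad(\nu=1,\dots,s). \]
It has an optimal solution, since it is feasible (take $x=\bar x$) and its
objective is at most $w^Tv$.

\subsubsection*{Algorithm \SetOpt{} \cite{LS}.}

\noindent Input: $A$, $B$, $b$, $Z$. \quad
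Output: a set $\bar X$ and the status of \eqref{p}.

\medskip\noindent
Phase 1: Set $\bar X\leftarrow\emptyset$ and solve \eqref{vr}. If it is
infeasible or unbounded, report the same for \eqref{p} and stop. Otherwise
let $\{x^1,\dots,x^k\}$ be the pre-solution found.

\medskip\noindent
Phase 2: For $i=1,\dots,k$, set $K\leftarrow\emptyset$ and do the
following.
\begin{enumerate}
\item Set $S\leftarrow F(x^i)+C$ and compute representations
      \eqref{eq_rep}.
\item For $j=1,\dots,r$, if $w^j\notin K$:
  \begin{enumerate}
  \item add $w^j$ to $K$;
  \item compute an optimal solution $(x^*,y^*)$ of (P($w^j,S$)) and set
        $x^i\leftarrow x^*$;
  \item set $\alpha\leftarrow(w^j)^Ty^*$ and
        $\beta\leftarrow\max_\nu\,(w^j)^Ty^\nu$;
  \item if $\alpha>\beta$, {\em break}, that is, return to step 1.
  \end{enumerate}
\item Add $x^i$ to $\bar X$.
\end{enumerate}
After the last $i$, return $\bar X$ and report that \eqref{p} is solved.

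\bigskip\noindent
The listing differs from that of \cite{LS} only in notation. The jump to
step~1 replaces a flag, and scaling the normals affects neither the optimal
solutions nor the test $\alpha>\beta$. One execution of steps 1 and 2 is
called a {\em round}.

\begin{theorem}[{\cite[Theorem~4.4]{LS}}]\label{thm}
If \eqref{p} is infeasible or unbounded, \SetOpt{} reports which is the
case. Otherwise its output is a solution of \eqref{p}.

If phase 2 uses irredundant H-representations, then \SetOpt{} is finite and
phase 2 solves at most $l\cdot k$ linear programs. Here $k$ is the size of
the pre-solution and $l$ is the least number of linear inequalities
describing $\gr F+(\{0\}\times C)$.
\end{theorem}

\begin{proof}
By Section~\ref{sec_vr}, phase 1 is finite and reports correctly, so let
\eqref{p} be feasible and bounded. Fix $i$ and let $S_t$ be the set $S$ of
round $t$. By the second constraint of \eqref{ps}, throughout round $t$ we
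have
\begin{equation}\label{eq_chain}
 S_1\subseteq\dots\subseteq S_t\subseteq F(x^i)+C.
\end{equation}

{\em Correctness.} Let $N$ be the last round and suppose that
$F(x)+C\supsetneq S_N$ for some $x$. As $S_N+C=S_N$, some $y\in F(x)$
violates an inequality $w^Ty\le\gamma$ of the representation of $S_N$.
Round $N$ has no break, so it ends with $w\in K$. Thus (P($w,S_t$)) was
solved in some round $t\le N$. Since $S_t\subseteq S_N$, the pair $(x,y)$
was feasible for this program, and the points $y^\nu$ defining its $\beta$
lie in $S_N$. Hence
\begin{equation}\label{eq_key}
 \alpha=w^Ty^*\ \ge\ w^Ty\ >\ \gamma\ \ge\ \beta .
\end{equation}
So this program caused a break, which gives $t<N$ and
$y^*\in F(x^*)+C=S_{t+1}\subseteq S_N$. This contradicts $w^Ty^*>\gamma$.

Thus no set $F(x)+C$ strictly contains $S_N$. By \eqref{eq_chain}, the
final $x^i$ is a minimizer with $F(x^i)+C=S_N\supseteq S_1$. This holds for
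every $i$, so $\bar X$ is a solution by \eqref{eq_inf}.

{\em The bound.} Let $\tilde Ax+\tilde By\le\tilde b$ be $l$ inequalities
describing $\gr F+(\{0\}\times C)$. Every $S_t$ has the form
$\{y\mid\tilde By\le\tilde b-\tilde Ax\}$, and it has interior points
because $C$ does. By Lemma~\ref{lem}, $K$ contains only normalized rows of
$\tilde B$. Each linear program adds a new element to $K$, and each break
needs a linear program. For each $i$ there are therefore at most $l$
programs and at most $l+1$ rounds.
\end{proof}

Irredundant representations can always be chosen, so the existence result
of \cite{LS} follows.

\begin{corollary}
Every feasible and bounded problem \eqref{p} has a solution.
\end{corollary}

\begin{remark}
The argument around \eqref{eq_key} takes the place of Lemmas 4.1, 4.2(ii)
and 4.3 of \cite{LS}. Compared with \cite[Proposition~3.2]{L23} the saving
is smaller: it is the intermediate claim (6) of that proof, together with
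its case distinction. In both comparisons the reason is that programs with
$\alpha=\beta$ need no analysis beyond \eqref{eq_chain}, because
\eqref{eq_key} shows that the one program examined is not of this kind.
\end{remark}

The variant in \cite{L23} updates exactly when $y^*\notin S$, and so it
retains every optimal point. The following example, which is not needed for
any proof, shows that \SetOpt{} does not. It also shows that the successive
values $F(x^i)+C$ need not increase, which is why \eqref{eq_chain} is
stated in terms of rounds.

\begin{example}\label{ex}
Let $C=\R^2_+$, $\dom F=\{x\in\R^2_+\mid x_1+x_2\le1\}$ and
\[ F(x)=\{y\in\R^2\mid y_1+y_2\ge1,\ y_2\ge-x_2,\ y_1\ge-x_1\}. \]
The points $(0,0)$, $(1,0)$, $(0,1)$ form a pre-solution, with
$y$-components $(0,1)$, $(-1,2)$, $(2,-1)$. Start phase 2 at $(0,0)$ and
treat the inequalities in the order written. The first program has
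$\alpha=\beta$ and may return $x^*=(1,0)$, $y^*=(-1,2)$. The second returns
$x^*=(0,1)$ and causes a break, after which $(0,1)$ is the only feasible
$x$. The final value $F(0,1)$ does not contain $(-1,2)$.
\end{example}

It remains to ask whether there is an output at all when redundant
inequalities are allowed. The normals may then range over an infinite set,
and the finiteness arguments of \cite{LS,L23} do not apply. The answer is
yes, so the first part of Theorem~\ref{thm} holds without any proviso on
termination.

\begin{proposition}
\SetOpt{} is finite for every choice of H-representations. For each $i$ it
performs at most $2^l$ breaks.
\end{proposition}
\begin{proof}
Fix $i$ and suppose that rounds $1,\dots,N$ end with a break. Let $u^t$ be
the normal, $z^t$ the point $y^*$, and $\alpha_t>\beta_t$ the two numbers
at the break of round $t$. Then $z^t\in S_{t+1}$. Write $S_{N+1}=F(x)+C$.
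By \eqref{eq_chain}, every pair $(x,y)$ with $y\in F(x)$ is feasible for
(P($u^t,S_t$)). Since $(u^t)^Tc\le0$ on $C$, we obtain
$(u^t)^Ty\le\alpha_t$ on $S_{N+1}$, and also $(u^t)^Ty\le\beta_t$ on $S_t$.
Therefore
\[ \{y\in S_{N+1}\mid (u^t)^Ty=\alpha_t\} \]
is a face of $S_{N+1}$ which contains $z^t$ but none of the points
$z^1,\dots,z^{t-1}\in S_t$. These $N$ faces are thus distinct. Now
$S_{N+1}$ is described by $l$ inequalities, and each nonempty face arises
by turning some of them into equations \cite[Section~8.3]{Sch}. Hence
$N\le2^l$. As every round is finite, so is the algorithm.
\end{proof}

\end{document}
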